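\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[title]{appendix}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Option-Implied Information without Smoothness Assumptions:\\
Minimax Rates under Bounds on Volatility and Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a cross-section of European options reveals unlisted prices, deltas, the risk-neutral density (RND) and corridor implied variance when restrictions are placed on the price dynamics instead of the RND. Near expiry, the forward price is an It\^o semimartingale. Its volatility lies between two positive constants and has increments of order $|t-u|^H$ in $L^p$, with $H\le1/2$, and its jumps have activity at most $q<2$. For $n$ equidistant strikes and independent errors, we derive matching upper and lower bounds on the minimax risks, except for prices and deltas on the borderline $2Hp=1$. The RND at a point can be estimated uniformly consistently if and only if $2Hp>1$. Below this threshold, the rates for prices and deltas deteriorate with roughness until they reach a floor given by the anomalous exponent of Barenblatt's equation. For $H=1/2$, $p=2$, $q\le1$ and a fixed noise level, the optimal rates for prices, deltas and the RND are $n^{-5/12}$, $n^{-1/4}$ and $n^{-1/12}$. Uniformly valid confidence intervals for the RND then cannot shrink faster, even when the data come from the Black--Scholes model. The results rest on a sharp regularity theorem for the marginal laws of these semimartingales.
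\end{abstract}

\section{Introduction}

Option prices are the main source of evidence on how markets value future states. The risk-neutral density (RND), the prices of unlisted contracts, hedge ratios and volatility indices are all extracted from them. Non-parametric methods are popular for this purpose because they spare the researcher a model of the underlying asset.

The theory behind these methods replaces the model with an assumption on the answer, namely that the RND has a given number of bounded derivatives. This assumption determines the convergence rate, the tuning parameter and the validity of confidence intervals. Yet the absence of arbitrage does not imply it, and finitely many option prices cannot confirm it. What is known about asset prices concerns their dynamics: the range of volatility, its roughness and the activity of jumps. High-frequency econometrics is built on restrictions of this kind. It is natural to ask how much an option cross-section reveals under the same restrictions.

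In this paper, we answer this question in the minimax sense. We consider all martingale models in which, during some period before expiry, volatility stays in a band $[\slo,\shi]$ with $\slo>0$, its increments are of order $|t-u|^H$ in $L^p$, and jump activity is at most $q<2$. Nothing is assumed about the Markov property, the number of factors or the dependence between volatility, jumps and returns. For $2Hp\ne1$, we show that call prices in this class are uniformly H\"older smooth in the strike of order $s+2$, and of no higher order, where
\begin{equation}\label{eq:s}
s=\begin{cases}
\min\{2H-1/p,\ 2-q\}, & \text{if } 2Hp\ge1,\\
\max\{2Hp,\ \gamma\}-1, & \text{if } 2Hp<1.
\end{cases}
\end{equation}
Here $\gamma\in(0,1)$ solves an explicit transcendental equation involving only $\slo/\shi$. Quantities that are integrated over strikes depend on a second index,
\begin{equation}\label{eq:sbar}
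\bar s=\min\{2H,\ 2-q\}.
\end{equation}

For equidistant strikes and independent errors, these indices give the minimax rates jointly in the strike mesh and the noise level, including the case of exact prices. Three findings stand out. First, with $p=2$, the RND at a point can be estimated uniformly consistently if and only if $H>1/4$. The values near $0.1$ reported for realized volatility by Gatheral, Jaisson, and Rosenbaum (2018) lie well below this threshold. Second, deltas can be estimated at a polynomial rate however rough volatility is. With the band and the jump bound alone, and a fixed noise level, the optimal rate is $n^{-\gamma/(2\gamma+3)}$. Third, the unavoidable discretization error of corridor implied variance is of order $\Delta^{2+\bar s}$, where $\Delta$ is the strike mesh. All rates are attained by explicit option portfolios.

Our starting point is Vladimirov (2023), who estimates prices, deltas and the RND by option portfolios on a fixed strike interval and uses them to measure errors in the VIX. His theory leaves the dynamics unspecified and requires smoothness of the RND of order greater than one. We keep his targets and his observation scheme, and we derive the available smoothness from the dynamics. Regularity of the RND is also an input in A\"it-Sahalia and Lo (1998), A\"it-Sahalia and Duarte (2003) and Lu and Qu (2021), and in the Sobolev minimax rates of Lim and Zhang (2026) for basket options. Belomestny and Rei\ss\ (2006) obtain minimax rates within exponential L\'evy models. Todorov (2019) allows general semimartingales but estimates spot volatility as the maturity shrinks. Our question is an option-market counterpart of the one answered by Jacod and Rei\ss\ (2014) for integrated volatility.

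The paper also contributes to the literature on marginal laws of It\^o processes, which has two relevant strands. The first assumes only a volatility band. The law can then be singular (Fabes and Kenig, 1981), and its concentration is governed by an anomalous exponent; see McNamara (1985), Kamin, Peletier, and V\'azquez (1991), Armstrong and Trokhimtchouk (2010), and Armstrong and Zeitouni (2016). The exponent $\gamma$, its self-similar profile and the associated two-valued volatility control come from this work. The second strand obtains densities by freezing the coefficients shortly before the terminal date; see Fournier and Printems (2010), Debussche and Romito (2014), Bally and Caramellino (2017), and Romito (2018). We use this idea on all dyadic scales, and our $L^1$ regularity bound is close to their results. To our knowledge, the sharp index \eqref{eq:s}, which joins the two strands and allows adapted jumps, is new, as are the resulting minimax rates. The statistical reductions themselves are classical (Stone, 1980; Low, 1997; Tsybakov, 2009).

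Section \ref{sec:dynamics} describes the models and the regularity of their state prices. Section \ref{sec:estimation} presents the estimators and the minimax rates, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} contains the proofs, and Appendix \ref{app:additional} constructs the self-similar profile.

\section{Price dynamics and state prices}\label{sec:dynamics}

In this section, we define the class of models and the exponent $\gamma$. We then state how regular the state prices must be, and show that they need not be more regular.

\subsection{The class of models}

The forward price $F_t$ for a fixed maturity $T$ is a positive martingale under the risk-neutral measure $\Q$, with a known initial value $F_0$. We write $X_t=\log F_t$ and work with undiscounted call prices $C_0(K)=\E(F_T-K)^+$. The densities of $X_T$ and $F_T$, when they exist, are denoted by $f$ and $f_S$. Thus $f_S=C_0''$ (Breeden and Litzenberger, 1978). The option-implied delta is
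\begin{equation}\label{eq:delta}
\delta(x)=\{C_0(x)-xC_0'(x)\}/F_0 .
\end{equation}
It is the derivative of the call price with respect to $F_0$ when the law of $F_T/F_0$ is held fixed (Bates, 2005).

Fix $T_0\in[0,T)$, $0<\slo<\shi$, $L>0$, $q\in[0,2)$, $p\in[1,\infty)$ and $H\in[0,1/2]$.

\begin{assumption}\label{as:band}
On $[T_0,T]$,
\[
\frac{\diff F_t}{F_{t-}}=\sigma_t\,\diff W_t+\int_\R(e^z-1)\{\mu(\diff t,\diff z)-\nu_t(\diff z)\diff t\},
\]
where $W$ is a Brownian motion, $\sigma$ is progressively measurable, and $\mu$ is the jump measure of $X$, with compensator $\nu_t(\diff z)\diff t$. Moreover,
\[
\slo\le\sigma_t\le\shi,\qquad
\int_{|z|\le1}|z|^q\,\nu_t(\diff z)+\int_{|z|>1}(1+e^z)\,\nu_t(\diff z)\le L .
\]
\end{assumption}

\begin{assumption}\label{as:rough}
If $H>0$, then $(\E|\sigma_t-\sigma_u|^p)^{1/p}\le L|t-u|^H$ for all $t,u\in[T_0,T]$. If $H=0$, the increments of volatility are unrestricted.
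\end{assumption}

Let $\M$ be the class of all models, on any filtered probability space, that satisfy both assumptions. The martingale is arbitrary before $T_0$. In particular, an earnings announcement before $T_0$ may have any jump distribution. For a suitable $L$, Assumption \ref{as:rough} holds with $H=1/2$ and $p=2$ when $\sigma$ is an It\^o semimartingale whose drift and rate of predictable quadratic variation are bounded. It holds for any given $p$ when $\sigma$ is a Lipschitz function of a fractional Brownian motion with Hurst index $H$.

Throughout, $c$ and $\Cc$ denote positive constants that may change from line to line. They depend on the fixed parameters, but not on the model in $\M$, the number of options or the noise level. We write $\asymp$ for two-sided bounds with such constants.

\subsection{The exponent of the volatility band}

For $a\in(0,1)$, define
\[
U_a(z)=\int_0^\infty t^{-a}e^{-(z+t)^2/2}\,\diff t,\qquad V_a(z)=U_a(z)+U_a(-z).
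\]
Each function has exactly one inflection point in $(0,\infty)$, denoted by $z_U(a)$ and $z_V(a)$, respectively. The ratio $\kappa(a)=z_U(a)/z_V(a)$ is continuous, takes values in $(0,1)$, and has limits $0$ and $1$ at $a=0$ and $a=1$. These facts are proved in Appendix \ref{app:additional}. We define $\gamma$ as the largest solution in $(0,1)$ of
\begin{equation}\label{eq:gamma}
\kappa(\gamma)=\slo/\shi .
\end{equation}
Hence $\gamma\to1$ as $\slo/\shi\to1$, and $\gamma\to0$ as $\slo/\shi\to0$. The indices $s\in(-1,1)$ and $\bar s\in[0,1]$ are now given by \eqref{eq:s} and \eqref{eq:sbar}.

\subsection{Regularity of state prices}

\begin{proposition}\label{prop:reg}
The following bounds hold for every model in $\M$.
\begin{enumerate}
\item[(i)] If $2Hp<1$, then $\Q(|X_T-y|\le R)\le\Cc R^{1+s}$ for all $y\in\R$ and $R>0$.
\item[(ii)] If $2Hp>1$, then $X_T$ has a density with $f\le\Cc$ and $|f(y)-f(y')|\le\Cc|y-y'|^s$.
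\item[(iii)] If $H>0$, then $X_T$ has a density, and for every $R\in(0,1]$ there is a smooth function $f_R$ such that
\[
\|f-f_R\|_{L^1}+R^2\big(\|f_R\|_{L^1}+\|f_R'\|_{L^1}+\|f_R''\|_{L^1}\big)\le\Cc R^{\bar s}.
\]
\end{enumerate}
\end{proposition}

Fix a strike interval $[\alpha,\beta]\subset(0,\infty)$. Since $C_0'(K)=-\Q(F_T>K)$, parts (i) and (ii) place $C_0$ in a fixed H\"older ball of order $s+2$ on $[\alpha,\beta]$.

The next result shows that the exponents cannot be improved. By a \emph{bump} we mean a function
\[
b_{h,y}(K)=K\,\omega_h\{(\log K-y)/h\},
\]
where the $\omega_h$ are non-negative smooth functions, supported in $(-1,2)$, that converge in $C^2$ to a non-zero limit as $h\to0$. The family $\omega_h$ may differ between the three parts below. Let $s_0=\max\{2H-1/p,0\}$, and fix $\sigma_0\in(\slo,\shi)$.

\begin{proposition}\label{prop:sharp}
For all sufficiently small $h$, the class $\M$ contains the following models, all with smooth RNDs.
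\begin{enumerate}
\item[(i)] For any $y\in[\log\alpha,\log\beta]$, two models whose call prices differ by $c_{h,y}h^{s+2}b_{h,y}$, where $c_{h,y}\asymp1$.
\item[(ii)] For any $y_1,\dots,y_N\in[\log\alpha,\log\beta]$ at least $4h$ apart, models indexed by $\epsilon\in\{0,1\}^N$ with call prices $C^*+ch^{\bar s+2}\sum_j\epsilon_jb_{h,y_j}$, where $C^*$ does not depend on $\epsilon$.
\item[(iii)] For any $y\in[\log\alpha,\log\beta]$ and any sufficiently small $c$, a model whose call prices exceed the Black--Scholes prices with volatility $\sigma_0$ by $ch^{s_0+2}b_{h,y}$.
\end{enumerate}
\end{proposition}

The proofs of both propositions are in Appendix \ref{app:proofs}. Informally, features of the RND of width $h$ are formed in the last $h^2$ units of time, by the paths that are then within $h$ of the strike. Suppose these paths have probability $\pi$. Changing their volatility by $\eta$ moves call prices by about $\eta\pi h$, and Assumption \ref{as:rough} permits the change if $\eta^p\pi\le h^{2Hp}$.

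When the density is bounded, $\pi$ is of order $h$, so $\eta=h^{2H-1/p}$ is permitted. Jumps of size $h$ with intensity $h^{-q}$ act like $\eta=h^{2-q}$. This explains the first line of \eqref{eq:s}. When $2Hp<1$, changes of order one are permitted at every scale. Lowering volatility near the strike then traps paths there, and $\pi$ can grow to $h^{2Hp}$. The band, however, never allows $\pi$ to exceed the order $h^\gamma$. This explains the second line. The extremal models resemble the clustering of stock prices at strikes on expiration dates documented by Ni, Pearson, and Poteshman (2005).

\section{Estimation}\label{sec:estimation}

We now turn these results into optimal rates for the four objects of interest.

\subsection{The observation scheme}

Since $F_0$ is known, put--call parity converts out-of-the-money quotes into call quotes with the same errors.

\begin{assumption}\label{as:obs}
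We observe $C(K_i)=C_0(K_i)+\varepsilon_i$ at $K_i=\alpha+(i-1)\Delta$, $i=1,\dots,n$, where $\Delta=(\beta-\alpha)/(n-1)$. The errors are independent, with mean zero and variances at most $v^2$. The noise level $v\in[0,1]$ may depend on $n$.
\end{assumption}

Fix a non-degenerate compact interval $I\subset(\alpha,\beta)$. For a quantity $\theta(x)$ indexed by the strike, the minimax risk is
\[
\mathcal R_n(\theta)=\sup_{x\in I}\ \inf_{\widehat\theta}\ \sup\ \big[\E\{\widehat\theta-\theta(x)\}^2\big]^{1/2}.
\]
The infimum is over all estimators. The inner supremum is over $\M$ and over the error laws in Assumption \ref{as:obs}. When the target is the RND, it is restricted to models with a density, taken to be continuous in the pointwise problem. The lower bounds below already hold for i.i.d.\ $\mathcal N(0,v^2)$ errors. Define the resolutions
\[
h_n=\max\{\Delta,\ (v^2\Delta)^{1/(2s+5)}\},\qquad
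\bar h_n=\max\{\Delta,\ (v^2\Delta)^{1/(2\bar s+5)}\}.
\]
Propositions \ref{prop:price}--\ref{prop:vix} hold for all sufficiently large $n$, uniformly in $v\in[0,1]$.

\subsection{Option price and delta estimators}

For $h\ge\Delta$, fit a cubic polynomial by least squares to the quotes with $|K_i-x|\le4h$. Its $k$-th derivative at $x$ is the value of an option portfolio,
\begin{equation}\label{eq:est}
\widehat C_k(x)=\sum_{i=1}^n w_{k,i}(x)\,C(K_i),\qquad k=0,1,2,
\end{equation}
with closed-form weights that do not depend on the data. We estimate the price by $\widehat C_0(x)$, the delta by $\{\widehat C_0(x)-x\widehat C_1(x)\}/F_0$, and the RND by $\widehat C_2(x)$.

\begin{proposition}\label{prop:price}
Under Assumptions \ref{as:band}--\ref{as:obs} with $2Hp\ne1$,
\[
\mathcal R_n(C_0)\asymp h_n^{s+2},\qquad \mathcal R_n(\delta)\asymp h_n^{s+1}.
\]
The estimators based on \eqref{eq:est} with $h=h_n$ attain these rates.
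\end{proposition}

With $v=0$, the proposition measures the ambiguity left by the discreteness of strikes. For $H=0$, it is of order $\Delta^{1+\gamma}$ for an unlisted call and $\Delta^\gamma$ for its delta.

On the borderline $2Hp=1$, the lower bounds hold with $s=0$. Applying the upper bounds with a slightly smaller $H$ matches them up to an arbitrarily small loss in the exponent. We do not determine the exact order in this case.

\subsection{RND estimator}

\begin{proposition}\label{prop:rnd}
Under Assumptions \ref{as:band}--\ref{as:obs}, the following hold.
\begin{enumerate}
\item[(i)] If $2Hp>1$, then $\mathcal R_n(f_S)\asymp h_n^s$, and $\widehat C_2$ with $h=h_n$ attains this rate. If $2Hp=1$, then $\mathcal R_n(f_S)\ge c$. If $2Hp<1$, then $\mathcal R_n(f_S)=\infty$.
\item[(ii)] For all $H$ and $p$,
\[
\inf_{\widehat f}\ \sup\ \E\int_I|\widehat f(x)-f_S(x)|\,\diff x\asymp\bar h_n^{\bar s}.
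\]
If $H>0$, then $\widehat C_2$ with $h=\bar h_n$ attains this rate.
\end{enumerate}
\end{proposition}

The loss in part (ii) is the largest pricing error over European claims supported in $I$ and bounded by one. It can be made to vanish for every $H>0$, although slowly: for $H=0.1$, $q\le1$ and fixed $v>0$, the rate is $n^{-1/27}$. For $H=0$, it stays bounded away from zero however narrow the volatility band is. Table \ref{tab:rates} summarizes the rates for $p=2$.

\begin{table}[ht]
\centering
\caption{Minimax exponents}\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccc}
\toprule
Volatility & Price & Delta & RND at a point & RND in $L^1$\\
\midrule
$H=1/2$ & $\frac5{12}$ & $\frac14$ & $\frac1{12}$ & $\frac17$\\
$1/4<H<1/2$ & $\frac{4H+3}{8H+8}$ & $\frac{4H+1}{8H+8}$ & $\frac{4H-1}{8H+8}$ & $\frac{2H}{4H+5}$\\
$\gamma/4<H<1/4$ & $\frac{4H+1}{8H+3}$ & $\frac{4H}{8H+3}$ & infinite risk & $\frac{2H}{4H+5}$\\
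$0\le H\le\gamma/4$ & $\frac{\gamma+1}{2\gamma+3}$ & $\frac{\gamma}{2\gamma+3}$ & infinite risk & $\frac{2H}{4H+5}$\\
\bottomrule
\end{tabular}

\medskip
\begin{minipage}{0.85\textwidth}\scriptsize
Note: An entry $r$ means that the minimax risk is of order $n^{-r}$. The table takes $p=2$, $q\le1$ and a fixed noise level $v>0$.
\end{minipage}
\end{table}

\subsection{Errors in VIX}

Let $O_0(K)=C_0(K)-(F_0-K)^+$ be the out-of-the-money price, and let
\[
\Theta=\frac2T\int_\alpha^\beta\frac{O_0(K)}{K^2}\,\diff K
\]
be the corridor implied variance. This is the quantity that the squared VIX approximates on the listed strike range, and we leave aside the truncation error from outside that range. Jiang and Tian (2007) and Vladimirov (2023) study the discretization error by interpolating between strikes. The next result shows how much of that error any method can remove.

On each gap between strikes, interpolate the call quotes by the cubic through four consecutive strikes that include the endpoints of the gap. Let $\widehat\Theta$ be the resulting plug-in estimator.

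\begin{proposition}\label{prop:vix}
Under Assumptions \ref{as:band}--\ref{as:obs}, $\mathcal R_n(\Theta)\asymp v\sqrt\Delta+\Delta^{2+\bar s}$, and $\widehat\Theta$ attains this rate.
\end{proposition}

The two terms are the observation error and the discretization error. The order $\Delta^2$ of the trapezoidal rule can thus be improved uniformly over $\M$ if and only if $H>0$.

\subsection{Confidence intervals}

Consider any of the pointwise portfolio estimators above, with weight vector $w$. Its bias is the price of a residual payoff, the portfolio minus the target. Let $B$ be the largest absolute value of this price over $\M$. With Gaussian errors, the interval $\widehat\theta\pm(B+1.96\,v\|w\|_2)$ has coverage of at least 95\% in finite samples, as in Donoho (1994). Wherever Propositions \ref{prop:price} and \ref{prop:rnd}(i) give a rate, their proofs show that the length of this interval is at most of that order.

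One might hope for much shorter intervals when the observed smile looks regular. For the RND, this hope is limited as follows.

\begin{proposition}\label{prop:ci}
Let the errors in Assumption \ref{as:obs} be i.i.d.\ $\mathcal N(0,v^2)$ with fixed $v>0$, and let $x\in I$. Suppose a confidence interval covers $f_S(x)$ with probability at least $0.95$ in every model of $\M$ with a smooth RND. Then, for large $n$, its expected length under the Black--Scholes model with volatility $\sigma_0$ is at least $c\,(v^2/n)^{s_0/(2s_0+5)}$.
\end{proposition}

For $H=1/2$ and $p=2$, the bound is of order $n^{-1/12}$. For $2Hp\le1$, it does not tend to zero. Intervals that shrink faster must rely on information beyond Assumptions \ref{as:band} and \ref{as:rough}.

\section{Conclusion}\label{sec:conclusion}

We derived the smoothness of state prices from bounds on volatility, its increments and jump activity, and used it to obtain minimax rates for option prices, deltas, the RND and corridor implied variance. Pointwise recovery of the RND has a threshold at $2Hp=1$. Prices and deltas remain estimable below it, at rates that eventually depend only on the ratio of the volatility bounds.

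These are worst-case statements. They do not say that a particular model, such as a given rough volatility model, has an irregular RND. The upper bounds need the volatility band and a bandwidth chosen from the parameters of the class, whereas the lower bounds extend to any larger class. Sharp constants, and the exact rates for prices and deltas when $2Hp=1$, remain open.

\begin{appendices}
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

Increasing $q$ enlarges $\M$. In the pointwise upper bounds, we may therefore assume $q>1$: replace $q$ by $\max\{q,2-s\}$ if $2Hp>1$, and by $\max\{q,3/2\}$ if $2Hp<1$. This leaves $s$ unchanged. In the $L^1$ bounds, we replace $q$ by $\max\{q,1\}$, which leaves $\bar s$ unchanged.

By It\^o's formula, the drift of $g(t,X_t)$ is $\partial_tg+\frac12\sigma_t^2g''+\mathcal B_tg$, where primes denote derivatives in the state variable and
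\[
\mathcal B_tg(y)=-\tfrac12\sigma_t^2g'(y)+\int\{g(y+z)-g(y)-(e^z-1)g'(y)\}\,\nu_t(\diff z).
\]
The functions used below are bounded with bounded derivatives, so the martingale terms have mean zero. Put $\Lambda(y)=(1+|y|)^{-q}$. For $a\le1<q$ and any random variable $Y$, summation over dyadic shells gives
\begin{equation}\label{eq:shell}
\Q(|Y|\le R)\le AR^a\ \text{ for all }R\ge\rho
\quad\Longrightarrow\quad \E\Lambda(Y/\rho)\le\Cc A\rho^a .
\end{equation}

\begin{lemma}\label{lem:lower}
Let $q\ge1$ and $\rho\le1$. Let $|g|$, $|g'|$ and $|g''|$ be at most $(1+|y|)^{-2}$, and put $g_\rho=g(\cdot/\rho)$. Then
\[
|\mathcal B_tg_\rho(y)|\le\Cc\{\rho^{-q}\Lambda(y/\rho)+1\},\qquad
\int|\mathcal B_tg_\rho(y)|\,\diff y\le\Cc\rho^{1-q}.
\]
\end{lemma}

\noindent\textit{Proof:}
Assumption \ref{as:band} gives $\nu_t(|z|>R)\le L(R^{-q}+1)$ for all $R>0$, and
\[
\int_{|z|\le\rho}z^2\,\nu_t(\diff z)\le L\rho^{2-q},\qquad
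\int_{|z|>\rho}|e^z-1|\,\nu_t(\diff z)\le\Cc\rho^{1-q}.
\]
Use Taylor's formula for $|z|\le\rho$, and treat the three terms of the integrand separately for $|z|>\rho$. Every contribution to $\mathcal B_tg_\rho(y)$ is then at most $\Cc\rho^{-q}(1+|y|/\rho)^{-2}$, except possibly
\[
\int_{|z|>\rho}|g_\rho(y+z)|\,\nu_t(\diff z).
\]
By Fubini's theorem, the integral of this term over $y$ is at most $\Cc\rho^{1-q}$. Pointwise, its part with $|z|\le|y|/2$ obeys the same bound as the other contributions. The remaining part is at most $\nu_t(|z|>\max\{\rho,|y|/2\})\le\Cc\{(\rho+|y|)^{-q}+1\}$. \hfill$\square$

\begin{lemma}\label{lem:freeze}
Let $H>0$, $q\ge1$ and $k\in\{0,1,2\}$. Let $g\in C_c^\infty(\R)$ satisfy $\int y^lg(y)\diff y=0$ for $0\le l<k$. Take $\ell\le1$, $T_0+\ell^2\le t\le T$ and $R^2\le\ell^2/2$. Put $\rho_j=2^jR$, let $N$ be the largest index with $\rho_N^2\le\ell^2/2$, and define
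\[
Z(y)=\E\,g\Big(\frac{X_t-y}R\Big),\qquad
M_j=\sup_{t-\ell^2/2\le t'\le t}\ \sup_y\ \E\,\Lambda\Big(\frac{X_{t'}-y}{\rho_j}\Big).
\]
Then, with constants that also depend on $g$,
\begin{align}
|Z(y)|&\le\Cc\Big(\frac R\ell\Big)^{k+1}+\Cc\sum_{j=0}^N\Big(\frac R{\rho_j}\Big)^{k+1}
\big(\rho_j^{2H}M_j^{1-1/p}+\rho_j^{2-q}M_j+\rho_j^2\big),\label{eq:sup}\\
\|Z\|_{L^1}&\le\Cc\Big(\frac R\ell\Big)^{k+1}+\Cc\sum_{j=0}^N\Big(\frac R{\rho_j}\Big)^{k+1}
\rho_j\big(\rho_j^{2H}+\rho_j^{2-q}\big).\label{eq:L1}
\end{align}
\end{lemma}

\noindent\textit{Proof:}
Let $G(\vartheta,\cdot)$ be the convolution of $g(\cdot/R)$ with $\mathcal N(0,\vartheta)$, so that $\partial_\vartheta G=\frac12G''$. For $l\le2$,
\begin{equation}\label{eq:heat}
|\partial_y^lG(\vartheta,y)|\le\Cc(R/\rho_j)^{k+1}\rho_j^{-l}(1+|y|/\rho_j)^{-2}.
\end{equation}
For $j\ge1$ and $\vartheta\in[\slo^2\rho_j^2/4,\shi^2\rho_j^2]$, this follows by expanding the Gaussian kernel to order $k$ and using the vanishing moments. For $j=0$ and $\vartheta\in[0,\shi^2R^2]$, it follows by placing the derivatives on $g$.

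Let $t_j=t-\rho_j^2$ for $0\le j\le N$, let $t_{-1}=t$, and define
\[
Y_j=G\big(\sigma_{t_j}^2(t-t_j),\,X_{t_j}-y\big).
\]
Then $Z(y)=\E Y_{-1}$. Applying It\^o's formula on $[t_j,t_{j-1}]$, and then changing the frozen volatility, gives
\begin{align*}
\E(Y_{j-1}-Y_j)
&=\E\int_{t_j}^{t_{j-1}}\Big\{\tfrac12(\sigma_{t'}^2-\sigma_{t_j}^2)G''+\mathcal B_{t'}G\Big\}
\big(\sigma_{t_j}^2(t-t'),X_{t'}-y\big)\,\diff t'\\
&\quad+\tfrac12\,\E\int_{\sigma_{t_j}^2(t-t_{j-1})}^{\sigma_{t_{j-1}}^2(t-t_{j-1})}G''(\vartheta,X_{t_{j-1}}-y)\,\diff\vartheta .
\end{align*}
All variances here lie in the ranges covered by \eqref{eq:heat}, and the time interval has length at most $\rho_j^2$. Since $\Lambda\le1$, H\"older's inequality and Assumption \ref{as:rough} give
\[
\E\Big[|\sigma_{t'}-\sigma_{t_j}|\,\Lambda\Big(\frac{X_{t'}-y}{\rho_j}\Big)\Big]\le L\rho_j^{2H}M_j^{1-1/p},
\qquad t'\in[t_j,t_{j-1}].
\]
Together with Lemma \ref{lem:lower}, this bounds $|\E(Y_{j-1}-Y_j)|$ by the $j$-th term of \eqref{eq:sup}. Also $|Y_N|\le\Cc(R/\ell)^{k+1}$, because $\rho_N^2>\ell^2/8$. Summing proves \eqref{eq:sup}.

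For \eqref{eq:L1}, integrate the same expressions over $y$ before taking expectations. Then use \eqref{eq:heat}, the second bound of Lemma \ref{lem:lower}, and $\E|\sigma_{t'}-\sigma_{t_j}|\le L\rho_j^{2H}$. \hfill$\square$

\begin{lemma}\label{lem:ball}
Let Assumption \ref{as:band} hold, and suppose that either
\begin{enumerate}
\item[(a)] $a\in(0,1)$ and $\kappa(a)\shi\le\sigma_t\le\shi$ on $[T_0,T]$; or
\item[(b)] Assumption \ref{as:rough} holds with $H>0$ and $2Hp\ne1$, and $a=\min\{2Hp,1\}$.
\end{enumerate}
For any fixed $T_1\in(T_0,T)$, we have $\Q(|X_t-y|\le R)\le\Cc R^a$ for all $t\in[T_1,T]$, $y\in\R$ and $R>0$.
\end{lemma}

\noindent\textit{Proof:}
We may assume $q>1$. Fix $\tau\le\min\{1/2,T_1-T_0\}$, $u\in[T_0,T-\tau]$ and $R_0>0$, and put
\[
A=\sup\Big\{\Big(\frac{\sqrt{t-u}}R\Big)^a\Q(|X_t-y|\le R):\ u<t\le u+\tau,\ R\ge R_0,\ y\in\R\Big\}.
\]
This number is finite. It suffices to bound it independently of $u$ and $R_0$ for one small $\tau$. Write $\ell=\sqrt{t-u}$. Radii with $R^2>\ell^2/2$ contribute at most $\sqrt2$, so let $R^2\le\ell^2/2$. The constants below do not depend on $\tau$.

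In case (a), take $\Phi$ from Lemma \ref{lem:profile}. Apply It\^o's formula to $\Phi(\rho^2,X_{t'}-y)$ for $t'\in[u,t]$, where $\rho^2=t-t'+R^2\le1$. By \eqref{eq:bar}, the time derivative and the second-order term have a non-positive sum. Lemma \ref{lem:lower} and \eqref{eq:shell} therefore yield
\begin{align*}
cR^{-a}\Q(|X_t-y|\le R)&\le\E\,\Phi(R^2,X_t-y)\\
&\le\Cc\ell^{-a}+\Cc\int_u^t\rho^{-a}\big\{\rho^{-q}A\rho^a(t'-u)^{-a/2}+1\big\}\diff t'\\
&\le\Cc\ell^{-a}\big(1+A\tau^{1-q/2}\big).
\end{align*}
The last step uses $\rho^2\ge t-t'$ and a beta integral. Thus $A\le\Cc+\Cc\tau^{1-q/2}A$.

In case (b), apply \eqref{eq:sup} with $k=0$ and $g\ge\mathbf 1_{[-1,1]}$. By \eqref{eq:shell}, $M_j\le\Cc A(\rho_j/\ell)^a$. Since $\ell\le1$,
\[
\sum_j\frac R{\rho_j}\rho_j^{2H}M_j^{1-1/p}
\le\Cc A^{1-1/p}\,\frac R\ell\sum_j\Big(\frac{\rho_j}\ell\Big)^{2H+a-a/p-1}
\le\Cc A^{1-1/p}\Big(\frac R\ell\Big)^a .
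\]
Indeed, the exponent in the sum is $a-1<0$ when $2Hp<1$, and is $2H-1/p>0$ when $2Hp>1$. Next, $R/\rho_j\le(R/\rho_j)^a$ gives
\[
\sum_j\frac R{\rho_j}\rho_j^{2-q}M_j\le\Cc A\tau^{1-q/2}(R/\ell)^a.
\]
The other terms in \eqref{eq:sup} sum to at most $\Cc R/\ell$. Hence $A\le\Cc+\Cc A^{1-1/p}+\Cc\tau^{1-q/2}A$.

In both cases, choosing $\tau$ with $\Cc\tau^{1-q/2}\le1/2$ gives $A\le\Cc$. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:reg}:}

Part (i) follows from Lemma \ref{lem:ball}(a) with $a=\gamma$ and, when $2Hp>\gamma$, from Lemma \ref{lem:ball}(b).

For the other parts, take an even probability density $g_0\in C_c^\infty(\R)$ and put
\[
f_R(y)=R^{-1}\E\,g_0\{(X_T-y)/R\}.
\]
The functions $R(f_R-f_{2R})$, $-R^2f_R'$ and $R^3f_R''$ are of the form $Z$ in Lemma \ref{lem:freeze}, with $g=g_0-\frac12g_0(\cdot/2)$, $g_0'$ and $g_0''$, respectively. We may take $k=1$ for all three, and $k=2$ for the first and the third. Set $t=T$ and $\ell^2=\min\{1,T-T_0\}$. It suffices to consider small $R$.

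If $2Hp>1$, Lemma \ref{lem:ball} gives $M_j\le\Cc\rho_j$. The bracket in \eqref{eq:sup} is then at most $\Cc\rho_j^{1+s}$. With $k=1$ and $s<1$, we obtain $|Z|\le\Cc R^{1+s}$, so
\[
\|f_R-f_{2R}\|_\infty\le\Cc R^s,\qquad\|f_R'\|_\infty\le\Cc R^{s-1}.
\]
Consequently, $f_{2^{-j}R}$ converges uniformly to a bounded density $f$ of $X_T$, and $\|f-f_R\|_\infty\le\Cc R^s$. Taking $R=|y-y'|$ proves (ii).

If $H>0$, then \eqref{eq:L1} with $k=2$ gives $\|Z\|_{L^1}\le\Cc R^{1+\bar s}$, because $\bar s<2$. Hence $\|f_R-f_{2R}\|_{L^1}+R^2\|f_R''\|_{L^1}\le\Cc R^{\bar s}$. The same telescoping argument, now in $L^1$, gives a density with $\|f-f_R\|_{L^1}\le\Cc R^{\bar s}$. Finally, $\|f_R\|_{L^1}=1$, $\|f_R'\|_{L^1}\le\Cc/R$ and $\bar s\le1$. This proves (iii). \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:sharp}:}

As in Dupire (1994), we prescribe the marginal laws and solve for a coefficient. We use the superposition principle: a weakly continuous family of probability laws that solves the forward equation of a jump diffusion with bounded characteristics is the family of marginals of a solution to its martingale problem (Figalli, 2008; R\"ockner, Xie, and Zhang, 2020). In Steps 1 and 2, the coefficients and the jump intensity are bounded and Lipschitz, so this solution is unique in law. In every construction, $F$ is a true martingale, since volatility, jump sizes and jump intensities are bounded.

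Fix a non-negative, non-zero $\omega\in C_c^\infty(-1,1)$ and a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. For $t\in[T-h^2,T]$, put
\[
\psi(t,y)=\chi\Big(\frac{T-t}{h^2}\Big)\sum_j\epsilon_j\,\omega\Big(\frac{y-y_j}h\Big).
\]
In parts (i) and (iii), the sum has one term, whose center we call $y_1$. Let $\D=\frac12(\partial_y^2-\partial_y)$, with adjoint $\D^*=\frac12(\partial_y^2+\partial_y)$.

\smallskip
\noindent\emph{Step 1: perturbing volatility.}
Suppose a baseline model has no jumps and has volatility $\sigma_0$ on $[T-h^2,T]$. Suppose also that, for some $m>0$, its smooth density $f_0(t,y)$ satisfies
\begin{equation}\label{eq:base}
cm\le f_0\le\Cc m,\qquad h|\partial_yf_0|+h^2|\partial_tf_0|\le\Cc m
\end{equation}
on the support of $\psi$. For small $\eta>0$, define
\[
\Psi=\eta mh^2\psi,\qquad f_1=f_0+\D^*\Psi,\qquad
\sigma^2(t,y)=\frac{\sigma_0^2f_0+\partial_t\Psi}{f_1}
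=\sigma_0^2+\frac{\partial_t\Psi-\sigma_0^2\D^*\Psi}{f_1}.
\]
Then $f_1$ is a probability density, equals $f_0$ at time $T-h^2$, and solves $\partial_tf_1=\D^*(\sigma^2f_1)$. Moreover,
\[
|\sigma-\sigma_0|+h|\partial_y\sigma|+h^2|\partial_t\sigma|\le\Cc\eta,
\]
and $\sigma=\sigma_0$ off the support of $\psi$. The model with $\sigma_t=\sigma(t,X_t)$ on $[T-h^2,T]$ thus respects the band and has density $f_1$. Integration by parts shows that it changes call prices by
\begin{equation}\label{eq:dprice}
\int(e^y-K)^+\D^*\Psi(T,y)\,\diff y=\tfrac12K\,\Psi(T,\log K).
\end{equation}

For $T-h^2\le t<t'=t+d\le T$, we have
\[
|\sigma_{t'}-\sigma_t|\le\Cc\eta\,(|X_{t'}-X_t|+\sqrt d)/h.
\]
The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:many}
\E|\sigma_{t'}-\sigma_t|^p\le\Cc\eta^p(\sqrt d/h)^p .
\end{equation}
With a single bump, the increment vanishes unless $|X_t-y_1|\le h+|X_{t'}-X_t|$. The indicator of this event is at most $(2+|X_{t'}-X_t|/h)^2(1+|X_t-y_1|/h)^{-2}$. If $f_1\le\Cc$, conditioning on the past at time $t$ therefore improves \eqref{eq:many} to
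\begin{equation}\label{eq:one}
\E|\sigma_{t'}-\sigma_t|^p\le\Cc\eta^p(\sqrt d/h)^p\,h .
\end{equation}

Take the Black--Scholes baseline, for which \eqref{eq:base} holds with $m=1$. Volatility is constant up to time $T-h^2$, and $\sqrt d/h\le(\sqrt d/h)^{2H}$ for $d\le h^2$. By \eqref{eq:many}, Assumption \ref{as:rough} holds for any number of bumps when $\eta=ch^{2H}$. By \eqref{eq:one}, it holds for one bump when $\eta=ch^{s_0}$. In view of \eqref{eq:dprice}, this proves (iii), part (ii) when $\bar s=2H$, and part (i) when $s=2H-1/p\ge0$.

\smallskip
\noindent\emph{Step 2: perturbing jumps.}
Keep volatility equal to $\sigma_0$. In the baseline, add compensated jumps of size $h$ with intensity $\lambda_0=Lh^{-q}/2$ during $[T-h^2,T]$. Per unit of intensity, their generator is
\[
\J g(y)=g(y+h)-g(y)-(e^h-1)g'(y).
\]
With probability at least $e^{-L/2}$, no jump occurs. The baseline density $f_0$ is therefore bounded below on compact sets, uniformly in small $h$ and $t\in[T-h^2,T]$. Define
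\[
\Psi=ch^{2-q}\psi,\qquad f_1=f_0+\J^*\Psi,\qquad
\lambda=\frac{\lambda_0f_0+\partial_t\Psi-\sigma_0^2\D^*\Psi}{f_1}.
\]
We have $|\J^*\Psi|\le\Cc ch^{2-q}$ and $|\partial_t\Psi|+|\D^*\Psi|\le\Cc ch^{-q}$. For small $c$, it follows that $f_1$ is a probability density and $0\le\lambda\le2\lambda_0$. Since $\D^*$ and $\J^*$ commute,
\[
\partial_tf_1=\sigma_0^2\D^*f_1+\J^*(\lambda f_1).
\]
The model with intensity $\lambda(t,X_{t-})$ thus belongs to $\M$ and has density $f_1$.

Applied to $(e^y-K)^+$, the operator $\J$ gives $e^{y+h}-K$ on $(\log K-h,\log K)$ and zero outside the closure of this interval. Each bump therefore changes call prices by $ch^{4-q}b_{h,y_j}$, with
\[
\omega_h(\xi)=\int_0^1\frac{e^{hz}-1}h\,\omega(\xi-1+z)\,\diff z .
\]
These functions have the required support and limit. This proves (ii) when $\bar s=2-q$, and (i) when $s=2-q$.

\smallskip
\noindent\emph{Step 3: trapping paths at a strike.}
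It remains to prove (i) when $2Hp<1$. Let $a=1+s\in[\gamma,1)$ and $\sigma_1=\kappa(a)\shi$. Since $\gamma$ is the largest solution of \eqref{eq:gamma} and $\kappa(1-)=1$, we have $\slo\le\sigma_1<\shi$. Take $\Phi$, $\phi$ and $z_0$ from Lemma \ref{lem:profile}.

Let $\zeta$ be a Lipschitz function with values in $[0,1]$ that is zero on $[0,T/4]$ and one on $[T/2,T]$. Up to time $T_h=T-2h^2$, use a model without jumps in which
\[
\sigma_t=\shi-\zeta(t)(\shi-\sigma_1)\,\mathbf 1\{|X_t-y_1|\le z_0\sqrt{T-t}\}.
\]
A weak solution exists because the coefficients are bounded, measurable and non-degenerate (Krylov, 1980, Section 2.6). Extend the model to $T$ by freezing volatility at $T_h$. Lemma \ref{lem:ball}(a), with $T_0=0$, gives
\begin{equation}\label{eq:pinball}
\Q(|X_t-y|\le R)\le\Cc R^a,\qquad t\in[T/8,T_h],\quad y\in\R,\quad R>0.
\end{equation}

We first show that this bound is attained. Since $\D(e^{y/2}\Phi)=e^{y/2}(\frac12\Phi''-\frac18\Phi)$, the equality case of \eqref{eq:bar} shows that
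\[
\exp\Big\{\frac{X_t-y_1}2+\frac18\int_{T/2}^t\sigma_u^2\,\diff u\Big\}\,\Phi(T-t,X_t-y_1)
\]
is a bounded martingale on $[T/2,T_h]$. Its initial mean is at least $c$, because $\Phi>0$ and $\E(X_{T/2}-y_1)^2\le\Cc$. By the Gaussian decay of $\phi$, its terminal value is at most $\Cc h^{-a}(1+|X_{T_h}-y_1|/h)^{-2}$. Hence
\[
\E(1+|X_{T_h}-y_1|/h)^{-2}\ge ch^a .
\]
By \eqref{eq:pinball}, the part of this expectation with $|X_{T_h}-y_1|>Mh$ is at most $\Cc M^{a-2}h^a$. For a large fixed $M$, the event $\mathcal E=\{|X_{T_h}-y_1|\le Mh\}$ therefore satisfies $\Q(\mathcal E)\asymp h^a$.

We now define the two models after $T_h$. Off $\mathcal E$, volatility stays frozen. On $\mathcal E$, it moves linearly to $\sigma_0$ during $[T_h,T-h^2]$, and in the first model it then stays at $\sigma_0$. Conditionally on $\mathcal E$, the law of $X_t$ for $t\in[T-h^2,T]$ is a mixture of normal laws with means within $\Cc h$ of $y_1$ and variances in $[\slo^2h^2,2\shi^2h^2]$. Its density satisfies \eqref{eq:base} with $m=1/h$. The second model applies Step 1 on $\mathcal E$, with one bump and a small constant $\eta$. Both RNDs are smooth. By \eqref{eq:dprice}, the call prices differ by
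\[
\tfrac12\,\Q(\mathcal E)\,\eta h\,K\,\omega\{(\log K-y_1)/h\},
\]
and $\Q(\mathcal E)h\asymp h^{s+2}$.

Finally, we check Assumption \ref{as:rough}. Let $t'=t+d$. For $T/8\le t<t'\le T_h$, the indicator in the definition of $\sigma$ can differ at the two dates only if
\[
\big||X_t-y_1|-z_0\sqrt{T-t}\big|\le|X_{t'}-X_t|+z_0\sqrt d .
\]
Denote the left side by $D$. Given the past at time $t$, this event has probability at most $\Cc(1+D/\sqrt d)^{-2}$ by Chebyshev's inequality. Applying \eqref{eq:pinball} at the two points $y_1\pm z_0\sqrt{T-t}$ bounds its unconditional probability by $\Cc d^{a/2}$. As $\zeta$ is Lipschitz,
\begin{equation}\label{eq:pinmom}
\E|\sigma_{t'}-\sigma_t|^p\le\Cc d^{a/2}.
\end{equation}
If $t<T/8$, then either $\sigma_{t'}=\sigma_t$ or $d\ge T/8$, so \eqref{eq:pinmom} holds again. For $T_h\le t<t'$, volatility changes only on $\mathcal E$. The linear interpolation and \eqref{eq:many} then give the bound $\Cc h^a(\sqrt d/h)^p\le\Cc d^{a/2}$, since $d\le2h^2$ and $p>a$. The triangle inequality extends \eqref{eq:pinmom} to all pairs of dates in both models.

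Toss a coin at time zero, and use the constructed model with a small fixed probability and the Black--Scholes model otherwise. This multiplies the left side of \eqref{eq:pinmom} and the price difference by that probability. Since $a\ge2Hp$ and $d\le T$, both mixtures belong to $\M$. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:price} and Proposition \ref{prop:rnd}(i):}

\emph{Upper bounds.} For $h\ge\Delta$, the window contains at least eight equidistant strikes, and the normalized Gram matrix of the cubic fit has eigenvalues bounded away from zero. Hence the weights in \eqref{eq:est} reproduce the derivatives of cubics and satisfy $|w_{k,i}|\le\Cc\Delta h^{-k-1}$. At most $\Cc h/\Delta$ of them are non-zero, so
\begin{equation}\label{eq:weights}
\sum_i|w_{k,i}|\le\Cc h^{-k},\qquad\sum_iw_{k,i}^2\le\Cc\Delta h^{-2k-1}.
\end{equation}
Expand $C_0$ at $x$ to first order if $s<0$, and to second order if $s>0$. By Proposition \ref{prop:reg}, the remainder on the window is at most $\Cc h^{s+2}$. For $k<s+2$, the root mean squared error of $\widehat C_k(x)$ is therefore at most
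\[
\Cc\big(h^{s+2-k}+v\sqrt\Delta\,h^{-k-1/2}\big).
\]
Since $v^2\Delta\le h_n^{2s+5}$, this is at most $\Cc h_n^{s+2-k}$ for $h=h_n$.

\emph{Lower bounds.} Take Gaussian errors. We use Le Cam's bound: if two data distributions have Kullback--Leibler divergence at most $\Cc$, the minimax risk is at least a constant times the difference between their targets (Tsybakov, 2009, Theorem 2.2).

Choose $\xi$ at which the $k$-th derivative of $\lim_{h\to0}\omega_h$ is non-zero. Apply Proposition \ref{prop:sharp}(i) with $y=\log x-h\xi$. For small $h$, the two values of $C_0^{(k)}(x)$ differ by at least $ch^{s+2-k}$. For $k=1$, the same holds for $\delta(x)$, since the price term in \eqref{eq:delta} is of smaller order.

If $h_n>\Delta$, take $h=h_n$. The bump covers at most $\Cc h/\Delta$ strikes, so the divergence is at most $\Cc h^{2s+5}/(v^2\Delta)=\Cc$. If $h_n=\Delta$, let $x$ be the midpoint of a gap in $I$ and take $h=c\Delta$, so that the bump vanishes at every listed strike. The two data distributions then coincide. In both cases, the risk is at least $ch_n^{s+2-k}$.

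The second argument applies for any $v$ and any $h\le c\Delta$. With $k=2$, it gives $\mathcal R_n(f_S)\ge ch^s$. This is a constant if $2Hp=1$, and it diverges as $h\to0$ if $2Hp<1$. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:rnd}(ii):}

For $H=0$, the estimator $\widehat f=0$ gives the upper bound. For $H>0$, put $g(K)=f_h(\log K)/K$. By Proposition \ref{prop:reg}(iii),
\begin{equation}\label{eq:split}
\int_\alpha^\beta|f_S-g|+h^2\int_\alpha^\beta|g''|\le\Cc h^{\bar s}.
\end{equation}
Let $I'\subset[\alpha,\beta]$ be an interval of length at most $8h$ that contains $x$. Let $P$ be the cubic that matches $C_0$ and $C_0'$ at $x$ and whose second derivative is the tangent line of $g$ at $x$. Integrating twice gives
\begin{equation}\label{eq:cubic}
\sup_{I'}|C_0-P|\le\Cc\Big(h\int_{I'}|f_S-g|+h^3\int_{I'}|g''|\Big).
\end{equation}
Take $I'=[x-4h,x+4h]$. By \eqref{eq:weights}, the bias of $\widehat C_2(x)$ is at most $\Cc h^{-2}\sup_{I'}|C_0-P|+|g(x)-f_S(x)|$. Its integral over $I$ is at most $\Cc h^{\bar s}$, by \eqref{eq:split} and \eqref{eq:cubic}. The standard deviation is at most $\Cc v\sqrt\Delta\,h^{-5/2}$. Setting $h=\bar h_n$ proves the upper bound.

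For the lower bound, use Proposition \ref{prop:sharp}(ii) with $N\asymp1/h$ bumps supported in $I$. They change the RND on disjoint intervals, each by an amount of order $h^{\bar s+1}$ in $L^1$. If $\bar h_n>\Delta$, take $h=\bar h_n$. Models that differ in one coordinate then have divergence at most $\Cc$. Otherwise, take $h=c\Delta$ and place the bumps inside the gaps, so that all data distributions coincide. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the risk below by $cNh^{\bar s+1}\ge c\bar h_n^{\bar s}$. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:vix}:}

Cubic interpolation on four equidistant points reproduces cubics and is bounded in the supremum norm. Apply \eqref{eq:cubic} with $h=\Delta$ to each group of four strikes and sum over the gaps. By \eqref{eq:split}, the bias of $\widehat\Theta$ is at most $\Cc\Delta^{2+\bar s}$. For $H=0$, the same argument applies with $g=0$, a one-sided derivative of $C_0$, and the law of $F_T$ in place of $f_S(K)\diff K$. Each quote has weight at most $\Cc\Delta$ in absolute value, so the standard deviation is at most $\Cc v\sqrt\Delta$.

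For the lower bound, use Proposition \ref{prop:sharp}(ii) with $h=c\Delta$ and one bump inside each gap. The bumps are non-negative. Switching all of them on therefore changes $\Theta$ by at least $c\Delta^{2+\bar s}$ and leaves every listed price unchanged. If $v>0$, also compare Black--Scholes models with volatilities $\sigma_0$ and $\sigma_0+cv\sqrt\Delta$. Vega is bounded above and away from zero on $[\alpha,\beta]$, so their divergence is at most $\Cc$ and their values of $\Theta$ differ by at least $cv\sqrt\Delta$. Le Cam's bound completes the proof. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition \ref{prop:ci}:}

We follow the argument of Low (1997). Use Proposition \ref{prop:sharp}(iii) with $h=(v^2\Delta)^{1/(2s_0+5)}$, and center the bump as in the pointwise lower bound for $k=2$. For a small amplitude constant, Pinsker's inequality bounds the total variation distance between the two data distributions by $1/2$. The two RNDs differ at $x$ by at least $ch^{s_0}$. Under the Black--Scholes model, the interval contains both values with probability at least $1-0.05-0.05-0.5=0.4$. Its expected length is therefore at least $ch^{s_0}$. \hfill$\square$

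\section{Additional results}\label{app:additional}

The self-similar solution of Barenblatt's equation is known (Kamin, Peletier, and V\'azquez, 1991). We include a direct construction because the proofs use its dependence on the exponent.

\begin{lemma}\label{lem:profile}
For $a\in(0,1)$, each of $U_a$ and $V_a$ has a unique inflection point in $(0,\infty)$. The function $\kappa$ is continuous, takes values in $(0,1)$, and satisfies $\kappa(0+)=0$ and $\kappa(1-)=1$.

Let $\sigma_1=\kappa(a)\shi$ and $z_0=\shi z_U(a)$. There is a positive even function $\phi\in C^2(\R)$, with $\phi$, $\phi'$ and $\phi''$ bounded by $\Cc e^{-cz^2}$ in absolute value, such that $\Phi(\tau,y)=\tau^{-a/2}\phi(y/\sqrt\tau)$ satisfies
\begin{equation}\label{eq:bar}
\partial_\tau\Phi=\max_{\sigma_1\le\sigma\le\shi}\tfrac12\sigma^2\Phi''.
\end{equation}
The maximum is attained at $\sigma_1$ if $|y|\le z_0\sqrt\tau$, and at $\shi$ otherwise.
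\end{lemma}

\noindent\textit{Proof:}
Integration by parts shows that $U_a$, and hence $V_a$, solves
\[
Y''+zY'+aY=0.
\]
Both functions are positive and vanish at $+\infty$. For either of them, put $\varrho=-zY'/Y$. Then $\varrho(0)=0$, $Y''=(\varrho-a)Y$, and
\[
\varrho'=(\varrho+\varrho^2)/z-z(\varrho-a),\qquad z>0.
\]
Thus $\varrho'>0$ whenever $\varrho=a$, so this level is reached at most once. It must be reached, since a positive concave function on $[0,\infty)$ cannot vanish at infinity. Each function is therefore concave up to its inflection point and convex after it. The crossing is transversal, so the inflection point is continuous in $a$.

The ratio
\[
\frac{U_a(-z)}{U_a(z)}=\frac{\int_0^\infty t^{-a}e^{-t^2/2}e^{zt}\,\diff t}{\int_0^\infty t^{-a}e^{-t^2/2}e^{-zt}\,\diff t}
\]
has a positive derivative, and so does $V_a/U_a$. For $z>0$, the function $\varrho$ is thus smaller for $V_a$ than for $U_a$. Hence $z_U<z_V$ and $\kappa<1$.

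As $a\to1$, $(1-a)U_a\to e^{-z^2/2}$ locally in $C^2$, so both inflection points tend to one. As $a\to0$, $U_a\to\int_z^\infty e^{-t^2/2}\diff t$ locally in $C^2$. This limit has a positive second derivative on $(0,\infty)$, so $z_U\to0$. On the other hand, $V_a''/V_a''(0)$ solves $Y''+zY'+(a+2)Y=0$ with $Y(0)=1$ and $Y'(0)=0$. Its first zero $z_V$ stays bounded away from zero, uniformly in $a$. This gives the two limits of $\kappa$.

Finally, note that $z_0=\sigma_1z_V=\shi z_U$, and define
\[
\phi(z)=\begin{cases}
V_a(z/\sigma_1)/V_a(z_V), & |z|\le z_0,\\
U_a(|z|/\shi)/U_a(z_U), & |z|>z_0.
\end{cases}
\]
On both sides of $z_0$, we have $\phi=1$, $z_0\phi'=-a$ and $\phi''=0$, so $\phi\in C^2(\R)$. The decay follows from the integral defining $U_a$. Moreover, $\sigma^2\phi''+z\phi'+a\phi=0$ holds with $\sigma=\sigma_1$ for $|z|\le z_0$, where $\phi''\le0$, and with $\sigma=\shi$ for $|z|>z_0$, where $\phi''>0$. This is \eqref{eq:bar}. \hfill$\square$

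\end{appendices}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A\"it-Sahalia, Y., \& Duarte, J. (2003). Nonparametric option pricing under shape restrictions. \emph{Journal of Econometrics}, 116.

A\"it-Sahalia, Y., \& Lo, A. W. (1998). Nonparametric estimation of state-price densities implicit in financial asset prices. \emph{Journal of Finance}, 53.

Armstrong, S. N., \& Trokhimtchouk, M. (2010). Long-time asymptotics for fully nonlinear homogeneous parabolic equations. \emph{Calculus of Variations and Partial Differential Equations}, 38.

Armstrong, S. N., \& Zeitouni, O. (2016). Local asymptotics for controlled martingales. \emph{Annals of Applied Probability}, 26.

Bally, V., \& Caramellino, L. (2017). Convergence and regularity of probability laws by using an interpolation method. \emph{Annals of Probability}, 45.

Bates, D. S. (2005). Hedging the smirk. \emph{Finance Research Letters}, 2.

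Belomestny, D., \& Rei\ss, M. (2006). Spectral calibration of exponential L\'evy models. \emph{Finance and Stochastics}, 10.

Breeden, D. T., \& Litzenberger, R. H. (1978). Prices of state-contingent claims implicit in option prices. \emph{Journal of Business}, 51.

Debussche, A., \& Romito, M. (2014). Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. \emph{Probability Theory and Related Fields}, 158.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22.

Dupire, B. (1994). Pricing with a smile. \emph{Risk}, 7.

Fabes, E. B., \& Kenig, C. E. (1981). Examples of singular parabolic measures and singular transition probability densities. \emph{Duke Mathematical Journal}, 48.

Figalli, A. (2008). Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. \emph{Journal of Functional Analysis}, 254.

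Fournier, N., \& Printems, J. (2010). Absolute continuity for some one-dimensional processes. \emph{Bernoulli}, 16.

Gatheral, J., Jaisson, T., \& Rosenbaum, M. (2018). Volatility is rough. \emph{Quantitative Finance}, 18.

Jacod, J., \& Rei\ss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Annals of Statistics}, 42.

Jiang, G. J., \& Tian, Y. S. (2007). Extracting model-free volatility from option prices: An examination of the VIX index. \emph{Journal of Derivatives}, 14.

Kamin, S., Peletier, L. A., \& V\'azquez, J. L. (1991). On the Barenblatt equation of elasto-plastic filtration. \emph{Indiana University Mathematics Journal}, 40.

Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.

Lim, T., \& Zhang, Y. (2026). Random basket quotes: Minimax distributional recovery and price estimation. arXiv:2611.41688.

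Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics}, 25.

Lu, J., \& Qu, Z. (2021). Sieve estimation of option-implied state price density. \emph{Journal of Econometrics}, 224.

McNamara, J. M. (1985). A regularity condition on the transition probability measure of a diffusion process. \emph{Stochastics}, 15.

Ni, S. X., Pearson, N. D., \& Poteshman, A. M. (2005). Stock price clustering on option expiration dates. \emph{Journal of Financial Economics}, 78.

R\"ockner, M., Xie, L., \& Zhang, X. (2020). Superposition principle for non-local Fokker--Planck--Kolmogorov operators. \emph{Probability Theory and Related Fields}, 178.

Romito, M. (2018). A simple method for the existence of a density for stochastic evolutions with rough coefficients. \emph{Electronic Journal of Probability}, 23.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics}, 8.

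Todorov, V. (2019). Nonparametric spot volatility from options. \emph{Annals of Applied Probability}, 29.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vladimirov, E. (2023). iCOS: Option-implied COS method. arXiv:2309.00943.

\endgroup
\end{document}
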